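# Exact Global Stability Margins for Attitude Control on SO(3) using Nonlinear Dynamic Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric nonlinear dynamic inversion (NDI) reduces attitude regulation to a linear system in feedback with the kinematics of SO(3). We ask whether the stability margins of the linearized loop are also its global margins. The inversion is assumed exact, with the same linear dynamics on each axis. The answer is yes for a series connection of a delay and any number of non-resonant lags in a specified class: whenever the linearization is stable, every solution converges and the loop is almost globally asymptotically stable (AGAS). In general the answer is no. With a scalar gain, the loop has a periodic coning solution exactly when its Nyquist plot meets the vertical half-line above −1. For proportional rate and attitude loops with a common delay, we locate the transition. Linear stability implies convergence of all solutions, for every attitude gain, if and only if the rate gain times the delay is at most $\nu_*\sin\nu_*=0.9481\ldots$, where $\nu_*\tan\nu_*=2$. Just above this constant there are linearly stable designs that are not AGAS.

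## I. Introduction

Attitude controllers are usually tuned on linear single-axis models and then used for large rotations. The best property that continuous time-invariant feedback can achieve on SO(3) is almost global asymptotic stability [2]. It is therefore useful to know how much of a linear gain or delay margin survives in the large.

Khan, Aslam, Haydar and Riaz [1] proposed a cascaded NDI architecture with linear compensators of any order. They gave linear matrix inequalities (LMIs) that are sufficient for AGAS, and advised an inner loop three to five times faster than the outer one. For the related observer problem, Zlotnik and Forbes [3] use strictly positive real filters. Delayed attitude feedback has been studied with Lyapunov–Krasovskii and related functionals [4]–[7], and sum-of-squares certificates for particular systems are computed in [8]. All these conditions are sufficient only. As far as we know, the same holds for later LMI work by the authors of [1], which we could not consult.

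For a single axis, the loop is a pendulum-like system. Frequency-domain criteria that combine the potential with a slope bound are classical there [9], [10], and have been applied to the delayed pendulum known as the sunflower equation [11]. We borrow this idea, in the form of integral quadratic constraints [12]. We also use coning, a kinematic effect long known in inertial navigation [13].

The contribution of this paper is to replace sufficient conditions by exact ones. Theorem 1 shows that the linear margins are global for a class of loops of any order. This class includes loops for which the LMIs of [1] certify no gain at all. Theorem 2 gives an obstruction with no single-axis counterpart. Theorem 3 determines when that obstruction enters the stability region of the delayed proportional cascade, and proves global convergence up to that point by means of a new dissipation inequality for the rotation kinematics. Our results assume exact inversion, so they do not cover uncancelled gyroscopic torques or time-varying delays, which are treated in parts of [4]–[7].

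Section II fixes the model, Section III contains the results, Section IV evaluates them on an example, and Section V concludes.

## II. Preliminaries

We consider regulation to a constant attitude. Let $R\in\mathsf{SO}(3)$ be the attitude error and $\omega$ the body rate. As in [1],

$$
\dot R=R\omega^\times,\qquad \Psi=\tfrac12\operatorname{tr}[I-R],\qquad e_R=\tfrac12(R-R^\top)^\vee .
$$

Then $\dot\Psi=e_R^\top\omega$ and $\dot e_R=\mathcal E\omega$, where $\mathcal E=\frac12(\operatorname{tr}[R]I-R^\top)$.

Write $R=\exp(\theta n^\times)$ with $|n|=1$ and $\theta\in[0,\pi]$, and split $\omega=pn+\omega_\perp$ with $\omega_\perp\perp n$. Then $\Psi=1-\cos\theta$ and $e_R=\sin\theta\,n$. The matrix $\mathcal E$ acts as $\cos\theta$ on $n$, and as $\frac12(1+\cos\theta+\sin\theta\,n^\times)$ on $n^\perp$. Hence

$$
|\dot e_R|\le|\omega|,\qquad \dot e_R^\top(\omega-\dot e_R)=\Psi(1-\Psi)p^2, \tag{1}
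$$

$$
n^\top(\omega-\dot e_R)=\Psi p,\qquad \omega_\perp^\top(\omega-\dot e_R)=\tfrac12\Psi|\omega_\perp|^2 . \tag{2}
$$

After exact inversion of the rigid-body dynamics, $\omega=-K(s)e_R$ for a linear system $K$. We study two cases. The *series loop* is

$$
\dot x=Ax+Bv,\qquad \omega=Cx+Dv,\qquad v(t)=-K_R\,e_R(t-\tau). \tag{S}
$$

Here $A$ is Hurwitz, $\tau\ge0$, $K_R=K_R^\top\succ0$, and $e^{-\tau s}[C(sI-A)^{-1}B+D]=T(s)I$ with $T$ scalar and $T(0)=1$. Thus $K=TK_R$.

The *delayed proportional cascade* is

$$
\dot\omega=v,\qquad v(t)=-k_d\,\omega(t-\tau)-k_p\,e_R(t-\tau), \tag{PD}
$$

with $\tau,k_p>0$. We always assume $0<k_d\tau<\pi/2$, which is the condition for a stable rate loop. Thus $K(s)=k_p/(se^{\tau s}+k_d)$.

The delay acts on the linear compensator and not on the cancellation term. For a spherical body without external torques there is nothing to cancel, and the delay in (PD) is a true input delay.

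The state consists of $(R,x)$ or $(R,\omega)$, together with the content $v|_{[t,t+\tau]}\in L^2$ of the delay line. The equilibria are the desired one, $R=I$, and the half-turns, $\theta=\pi$. We call the loop

- *linearly stable* if its linearization at $R=I$ is exponentially stable;
- *convergent* if every solution tends to an equilibrium;
- *AGAS* if $R=I$ is asymptotically stable and its basin is open and dense, with full measure when $\tau=0$.

Standard facts about linearization and characteristic roots of retarded equations are taken from [14].

## III. Global Stability Margins

### A. A Convergence Criterion

Let $Q$ be a quadratic form in $(e_R,\dot e_R,\omega)$. For (PD) it may also involve $\dot\omega$. Its *symbol* $\Pi(\nu)$ is the Hermitian matrix obtained by substituting $d/dt=i\nu$ and $\omega=-K(i\nu)e_R$.

**Lemma 1.** *Let (S) or (PD) be linearly stable. Let $V=f(\Psi)+\omega^\top H(R)\omega$ with $f$ and $H$ smooth, and $H=0$ for (S). Suppose that*

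1. *$\Pi(\nu)\succeq\varepsilon\nu^2I$ for some $\varepsilon>0$ and all real $\nu$;*
2. *along each solution, $Q\le-\dot V$ for all large $t$.*

*Then the loop is convergent and AGAS.*

*Proof. Step 1: convergence.* The matrix $K(i\nu)$ is bounded and $K(0)\succ0$. After adding a small positive multiple of $-e_R^\top\omega=-\dot\Psi$ to $Q$ and reducing $\varepsilon$, we may assume $\Pi\succeq\varepsilon(1+\nu^2)I$.

Fix a solution. Constants denoted by $c$ may depend on it. All signals are bounded for $t>\tau$, because the linear part is stable and $|e_R|\le1$. Choose $a>0$ below the decay rate of the linear part, and put

$$
Z(t)=e^{-at}+\int_0^te^{-a(t-r)}|e_R(r)|^2dr,\qquad W=|e_R|^2+Z .
$$

For large $t_0<t_1$, let $\tilde e\in H^1(\mathbb R)$ equal $e_R$ on $[t_0,t_1]$, $e^{t-t_0}e_R(t_0)$ before $t_0$, and $e^{t_1-t}e_R(t_1)$ after $t_1$. Let $\tilde\omega=-K\tilde e$.

By Young's inequality, $K$ is bounded on $L^2$ with or without the weight $e^{at}$. By causality, $\tilde\omega-\omega$ therefore has energy at most $cW(t_0)$ on $[t_0,t_1]$. Outside this interval, $\tilde e$, $\dot{\tilde e}$ and $\tilde\omega$ have energy at most $c(W(t_0)+W(t_1))$. For (PD), the same bounds hold for the derivative of the rate.

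Apply Parseval's identity to $\tilde e$, and absorb the cross term $c\sqrt{W(t_0)}\,\|\tilde e\|_{H^1}$. This gives

$$
\frac\varepsilon2\int_{t_0}^{t_1}|e_R|^2\le V(t_0)-V(t_1)+c\big(W(t_0)+W(t_1)\big). \tag{3}
$$

The right side is bounded, so $e_R\in L^2$. Since $\dot e_R$ is bounded, $W\to0$ and $\Psi\to\Psi_\infty\in\{0,2\}$.

For large $t$ we have $|\Psi-\Psi_\infty|\le\Psi(2-\Psi)=|e_R|^2$. For (PD) we also have $|\omega|^2\le cZ$. Letting $t_1\to\infty$ in (3) thus gives $Y(t):=\int_t^\infty|e_R|^2\le cW(t)$. Since

$$
\tfrac{d}{dt}(2Y+Z)=-|e_R|^2-aZ,
$$

the quantity $2Y+Z$ decays exponentially. Hence $e_R$ and $\omega$ are integrable, and the solution tends to a single equilibrium.

*Step 2: solutions that tend to half-turns.* At a half-turn, $\mathcal E=-nn^\top$. The characteristic function has the factor $s-n^\top K(s)n$, which has a positive zero.

Let $\mathcal S$ be the time-$\tau$ map, or the time-one map if $\tau=0$. Its derivative at the half-turn is compact. Split the tangent space into the nontrivial unstable subspace and its spectral complement, and use adapted norms. Near the equilibrium, if the difference $\xi$ of two states satisfies $\|\xi_u\|>\|\xi_{cs}\|$, then $\mathcal S$ preserves this inequality and expands $\xi_u$ by a fixed factor. This is the usual cone argument [15].

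Let $\Sigma$ be the closed set of states whose forward orbits stay in a small closed neighborhood of the equilibrium. All differences of points of $\Sigma$ must satisfy $\|\xi_u\|\le\|\xi_{cs}\|$. By compactness of the set of half-turns and Step 1, the complement of the basin lies in a countable union of sets $\mathcal S^{-j}(\Sigma)$.

If $\tau=0$, then $\Sigma$ lies in a Lipschitz graph of positive codimension and $\mathcal S$ is a diffeomorphism. The union is then a null set.

Now let $\tau>0$. At an interior point of $\mathcal S^{-j}(\Sigma)$, the range of $D\mathcal S^j$ lies in the cone $\|\xi_u\|\le\|\xi_{cs}\|$ and is not dense. By Baire's theorem, it suffices to show that, for a dense set of initial states, $D\mathcal S$ has dense range at every step.

*Step 3: dense range.* Write $\delta R=R\zeta^\times$, so that $\dot\zeta=-\omega^\times\zeta+\delta\omega$. The finite-dimensional part of the variation at time $\tau$ can be prescribed freely, by choosing its initial value. It remains to show that, with this part zero, the attainable variations of the new delay line are dense in $L^2$.

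For (PD), take any $\eta\in C_c^\infty(0,\tau)$. Solve backward from $\zeta(\tau)=0$ with $k_d\,\delta\omega=-\eta-k_p\mathcal E\zeta$, and set $\delta v=\delta\dot\omega$. The new delay line then varies by $\eta$.

For (S), take any $\zeta\in C_c^\infty(0,\tau)$. If the rational part of $T$ has relative degree $\ell$, then $\omega\in H^\ell$. So $\delta\omega=\dot\zeta+\omega^\times\zeta$ is a compactly supported $H^\ell$ function. Inverting the linear system backward from $\delta x(\tau)=0$ gives an input $\delta v\in L^2$ that produces it. The resulting variations $-K_R\mathcal E\zeta$ are dense provided that $\det\mathcal E(R(t))\ne0$ for almost every $t$.

This last condition holds for a dense set of initial states. Along the path of initial states $(\exp(\lambda\theta n^\times),\lambda x,\lambda v)$, the value $\det\mathcal E(R(t))$ is analytic in $\lambda$ for each $t$, and equals $1$ at $\lambda=0$. By Fubini's theorem, the condition holds for almost every $\lambda$, and so for values arbitrarily close to $1$. ∎

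### B. Lags and Delays of Any Order

**Theorem 1 (Linear margins are global).** *In (S), let*

$$
T(s)=e^{-\tau s}\,\frac{N(-s)}{P(s)},
$$

*where $N$ and $P$ are Hurwitz polynomials with $N(0)=P(0)=1$. Suppose that $|N(i\nu)|$ is nondecreasing for $\nu\ge0$, and that $\nu^2/|T(i\nu)|^2$ is a convex function of $\nu^2$.*

*Let $\nu_0$ be the frequency at which the phase lag of $T$ is $\pi/2$, and let $k_0=\nu_0/|T(i\nu_0)|$. Put $k_0=\infty$ if there is no such frequency. Then the loop is linearly stable if and only if $\lambda_{\max}(K_R)<k_0$, and in that case it is convergent and AGAS.*

*Proof.* Write $u=\nu^2$ and $1/T(i\nu)=\rho e^{i\phi}$, with $\phi(0)=0$. The phase lag $\phi$ is strictly increasing unless $T=1$. The function $F(u)=u\rho^2$ is convex and vanishes at $0$, so $\rho$ is nondecreasing. The statement about linear stability now follows from the Nyquist criterion, applied to each eigenvalue $k$ of $K_R$.

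Take $Q=|\dot e_R|^2-|\omega|^2-\mu\,e_R^\top\omega$ and $V=\mu\Psi$. By (1), $Q\le-\dot V$. The eigenvalues of the symbol are

$$
\Pi_k=u-\frac{k^2}{\rho^2}+\frac{\mu k\cos\phi}{\rho}.
$$

If $k_0=\infty$, then $\cos\phi>0$ and $\rho\ge1$. In this case $\Pi_k\ge u/2$ for large $\mu$, and Lemma 1 applies.

Otherwise, consider

$$
E(u)=\operatorname{Re}\big[e^{i\tau\nu}P(i\nu)N(i\nu)\big]=|N(i\nu)|^2\rho\cos\phi .
$$

By the Hermite–Biehler theorem, the real part of a Hurwitz polynomial on the imaginary axis has only positive zeros as a polynomial in $u$. The same holds for $E$, by approximating $e^{\tau s}$ with $(1+\tau s/j)^j$. Since $E$ is entire of order at most $1/2$, Hadamard's theorem gives $E=\prod_{j\ge0}(1-u/u_j)$.

The first zero $u_0=\nu_0^2$ is simple. The next zero $u_1$ occurs at $\phi=3\pi/2$, and we put $u_1=\infty$ if there is none. On $[0,u_1)$ we therefore have

$$
\rho\cos\phi=(u_0-u)\,g(u)\ge(u_0-u)\,g(u_0),
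$$

where $g$ is positive and nonincreasing. Convexity gives $F(u)-k_0^2\ge F'(u_0)(u-u_0)$. Choose $\mu>0$ so that $\mu k_0g(u_0)=F'(u_0)$. Combining the two inequalities and dividing by $\rho$ yields

$$
u\rho-k_0^2/\rho\ \ge\ -\mu k_0\cos\phi\qquad(0\le u<u_1). \tag{4}
$$

If $u_1$ is finite, this interval contains a point where $\phi=\pi$. There the left side of (4) is at least $\mu k_0$. The left side is nondecreasing, so (4) holds for all $u\ge0$.

Thus $\Pi_{k_0}\ge0$. Since $\Pi_k$ is concave in $k$ and $\Pi_0=u$, we get $\Pi_k\ge(1-k/k_0)u$ for $0<k<k_0$. Lemma 1 completes the proof. ∎

**Remark 1.** The convexity assumption holds whenever $1/|T(i\nu)|^2$ is a polynomial in $\nu^2$ with nonnegative coefficients. Theorem 1 therefore covers every product of first-order lags, second-order lags with damping ratio at least $1/\sqrt2$, Butterworth filters, Bessel filters, delays, and diagonal Padé approximants of delays. For a pure delay, the condition is $\lambda_{\max}(K_R)\tau<\pi/2$.

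**Remark 2.** Suppose that $K(i\nu)$ is a negative scalar at some frequency. Averaging over the corresponding sinusoidal response shows that neither LMI of [1] is feasible, taking $p_{12}\ge0$ as the proof there requires. For $T=(1+s)^{-3}$, they thus certify no gain, whereas Theorem 1 gives the whole range $0<k<8/9$.

**Remark 3.** One lag and a delay, restricted to a fixed axis, give the sunflower equation $\ddot\theta+a\dot\theta+b\sin\theta(t-\tau)=0$ with $a,b>0$. All of its solutions therefore converge whenever its zero solution is linearly stable. Compare the sufficient conditions in [11].

### C. Coning and the Critical Half-Line

A *coning solution* of frequency $\nu>0$ is a solution on which $\theta\in(0,\pi)$ is constant and $n$ rotates at rate $\nu$ about a fixed axis, at a constant angle $\alpha\in(0,\pi)$ from it.

**Theorem 2 (Critical half-line).** *Consider (PD), or (S) with scalar $K_R$, and let $L(s)=K(s)/s$. A coning solution of frequency $\nu$ exists if and only if*

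$$
L(i\nu)=-1+iy\quad\text{for some }y>0 .
$$

*With $m=K(0)/\nu$, its angles satisfy $\tan^2\alpha=m/y$ and $\tan^2(\theta/2)=y(y+m)$.*

*Proof.* The body rate is $\omega=\dot\theta n+\sin\theta\,\dot n-\Psi\,n\times\dot n$. Hence $\omega-\dot e_R=\Psi(\dot\theta n-n\times\dot n)$.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and write $n=(e^{i\varphi}\sin\alpha,\cos\alpha)$ and $e_R=(e_h,e_3)$. With $\Delta(s)=s+K(s)$ and $\Theta=\tan(\theta/2)$, the loop equation becomes

$$
\begin{aligned}
\Delta(\tfrac d{dt})\,e_h&=-\Theta\big(\dot\theta+\dot\varphi\cos\alpha-i\dot\alpha/\sin\alpha\big)\,e_h,\\
\Delta(\tfrac d{dt})\,e_3&=-\Theta\sin\theta\,\big(\dot\theta\cos\alpha-\dot\varphi\sin^2\alpha\big).
\end{aligned}\tag{5}
$$

For constant $\theta,\alpha$ and $\dot\varphi=\nu$, this reads

$$
1+L(i\nu)=i\,\Theta\cos\alpha,\qquad m\cos\alpha=\Theta\sin^2\alpha .
$$

The second equation forces $y=\Theta\cos\alpha>0$, and the formulas for the angles follow. Conversely, given $y>0$, these formulas with $\alpha<\pi/2$ solve (5). Initializing the stable linear part on its periodic response gives a solution of the loop. ∎

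### D. The Delayed Proportional Cascade

Rescale time so that $\tau=1$. In this subsection $d$ stands for $k_d\tau$, and $k_p$ for $k_p\tau^2$. Define $\nu_0\in(0,\pi/2)$ by $\nu_0\sin\nu_0=d$. It is classical that $s^2e^s+ds+k_p$ has all its zeros in the open left half-plane if and only if $k_p<k_0$, where $k_0=\nu_0^2\cos\nu_0$ [16, Ch. 13]. Put

$$
G(s)=se^s+d,\qquad \gamma=\tfrac12\nu_0^2,\qquad \kappa=\nu_0\cot\nu_0=k_0/d .
$$

Let $\nu_*=1.0768\ldots$ solve $\nu_*\tan\nu_*=2$, and let $d_*=\nu_*\sin\nu_*=0.9481\ldots$. Then $d\le d_*$ is equivalent to $\gamma\le\kappa$. The limit $k_0$ is largest at $d=d_*$, where it equals $0.5497\ldots$.

Near $d_*$ we need more than the bound $|\dot e_R|\le|\omega|$. The product in (1) vanishes on coning solutions, which suits a sharp result, but it is negative for $\theta>\pi/2$. The next lemma compensates for this.

**Lemma 2.** *Let $\dot R=R\omega^\times$ with $\omega\in C^1$, and let $c\in\mathbb R$. Put*

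$$
w=\tfrac12\dot\omega+\omega-\dot e_R+c\,e_R,\qquad
U=\tfrac3{16}\Psi^2|\omega|^2+\tfrac18\omega^\top(I-R)\omega+\tfrac c4\Psi^3 .
$$

*Whenever $|\omega|\le1.54$,*

$$
\dot U\le|w|^2+\tfrac43\,\dot e_R^\top(\omega-\dot e_R).
$$

*Proof.* The gradient of $U$ with respect to $\omega$ is $z=\frac38\Psi^2\omega+\frac14\Psi\omega_\perp$. Since $\dot R\omega=0$,

$$
\dot U=z^\top\dot\omega+\big(\tfrac38\Psi|\omega|^2+\tfrac34c\Psi^2\big)\,p\sin\theta .
$$

Let $q=|\omega|\sin\theta$. Using (1), (2), $|\omega_\perp|^2=|\omega|^2-p^2$ and $\sin^2\theta=\Psi(2-\Psi)$, we obtain

$$
\begin{aligned}
&|w|^2+\tfrac43\dot e_R^\top(\omega-\dot e_R)-\dot U\\
&\quad=|w-z|^2+\Psi\Big[\frac{64-73\Psi+27\Psi^2}{48}\,p^2-\frac{3|\omega|}8\,pq+\frac{3(2+3\Psi)}{64}\,q^2\Big].
\end{aligned}
$$

The bracket is nonnegative if $(2+3\Psi)(64-73\Psi+27\Psi^2)\ge36|\omega|^2$. The cubic on the left equals

$$
(\Psi-1.2)^2(81\Psi+29.4)+85.664-0.08\Psi .
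$$

On $[0,2]$ it exceeds $85.5$, while $36\cdot1.54^2<85.4$. ∎

**Lemma 3.** *Let $d\le d_*$ and $\mu=2(\kappa-\gamma)/(1+\kappa)$. Write $G=G(i\nu)$ and $M=(\gamma-i\nu)G-k_0(1+i\nu/2)$. Then, for all real $\nu$,*

$$
X(\nu):=\nu^2|G|^2-k_0\nu^2\cos\nu+\mu k_0\operatorname{Re}G-\tfrac34|M|^2\ \ge\ 0 .
$$

*Proof.* We use the elementary bounds

$$
0<\gamma<\tfrac23,\qquad \gamma\le\kappa,\qquad 1-\gamma\le\cos\nu_0\le\kappa\le1-\tfrac23\gamma. \tag{6}
$$

Let $E=\operatorname{Re}G=d-\nu\sin\nu$ and $J=\nu^2\cos\nu-k_0$. Then

$$
X=\nu^2E^2+J^2+k_0(J+\mu E)-\tfrac34|M|^2 .
$$

The functions $E$, $J$ and $M$ vanish at $\nu_0$. So does $(J+\mu E)'$, by the choice of $\mu$. Hence $X$ has a double zero at $\nu_0$.

Put $\delta=\nu^2-\nu_0^2$. We have $|G|^2=\nu^2+d^2-2d\nu\sin\nu$ and

$$
|M|^2=(\gamma^2+\nu^2)|G|^2+k_0^2(1+\nu^2/4)+k_0\delta E-k_0(2+\gamma)\nu^2\cos\nu .
$$

Let $\equiv$ denote equality modulo affine functions of $\delta$. Collecting terms gives

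$$
X\equiv\tfrac14\delta^2+(\beta_0\delta-\beta_2)\,\nu\sin\nu+\beta_1\nu^2\cos\nu,
$$

where

$$
\beta_0=\tfrac34k_0-\tfrac12d,\qquad \beta_1=k_0\big(\tfrac12+\tfrac34\gamma\big),\qquad \beta_2=d\gamma\big(1-\tfrac32\gamma\big)+\mu k_0 .
$$

For a function $f$ on $[0,1]$, write $\hat f(\nu)=\int_0^1f(t)\cos(\nu(1-t))\,dt$. Let

$$
f_0=\cos\nu_0t,\qquad f_2=\frac{t\sin\nu_0t}{2\nu_0},\qquad f_1=f_2' .
$$

Integration by parts gives $\delta^2\hat f_0\equiv\delta\,\nu\sin\nu$, $\delta^2\hat f_1\equiv-\nu^2\cos\nu$ and $\delta^2\hat f_2\equiv-\nu\sin\nu$. An affine function of $\delta$ with a double zero vanishes identically. Therefore

$$
X=\delta^2\big(\tfrac14+\hat g\big),\qquad g=\beta_0f_0-(\beta_1f_1-\beta_2f_2). \tag{7}
$$

On $(0,1]$ we have $f_1/f_2=(1+\nu_0t\cot\nu_0t)/t\ge1+\kappa$. By (6),

$$
0\le\frac{\beta_2}{k_0}\le\frac\gamma\kappa+\frac{\kappa-\gamma}\kappa=1,\qquad
\frac{\beta_1}{k_0}(1+\kappa)\ge\big(\tfrac12+\tfrac34\gamma\big)(2-\gamma)\ge1 .
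$$

It follows that $0\le\beta_1f_1-\beta_2f_2\le\beta_1f_1$.

If $\beta_0\le0$, then $g\le0$, so $\hat g(\nu)\ge\hat g(0)$. The claim then follows from (7) and

$$
X(0)=d^2(\kappa-\gamma)\Big[\frac{2\kappa}{1+\kappa}-\frac34(\kappa-\gamma)\Big]\ge0 .
$$

If $\beta_0>0$, then (6) gives

$$
\int_0^1|g|\le\int_0^1(\beta_0f_0+\beta_1f_1)=\sin^2\nu_0\Big[\kappa\big(1+\tfrac38\gamma\big)-\tfrac12\Big]
\le\gamma(2-\gamma)\,\frac{(1-\gamma)(2+\gamma)}4\le\frac14 .
$$

The claim again follows from (7). ∎

Finally, define

$$
h(\nu)=\nu^2\cos\nu+\frac{(\nu\sin\nu-d)^2}{\cos\nu},\qquad k_c=\min_{\nu_0\le\nu<\pi/2}h(\nu).
$$

**Theorem 3 (Sharp threshold).** *Consider (PD) with $\tau=1$ and $0<d<\pi/2$.*

1. *If $d\le d_*$, the loop is convergent and AGAS on the whole linearly stable range $0<k_p<k_0$.*
2. *If $d>d_*$, then $k_c<k_0$, and a coning solution exists for every $k_p\ge k_c$. For $k_c\le k_p<k_0$, the loop is thus linearly stable but not convergent.*
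3. *There is $d_1>d_*$ with the following property. If $d_*<d<d_1$ and $k_p<k_0$ is close enough to $k_0$, then coning solutions attract a nonempty open set of initial states, so the loop is not AGAS.*

*Proof of 1).* We first bound the rate, by an estimate in the style of Myshkis [17]. Let $\chi$ solve $\dot\chi(t)=-d\chi(t-1)$, with $\chi(0)=1$ and $\chi=0$ for $t<0$. Let $t_1<t_2<\cdots$ be its positive zeros, if any.

By induction, $|\chi|$ increases on $[t_j,t_j+1]$ to a peak $b_j$, and then decreases until the next zero. Put $b_0=1$. On $[t_j-1,t_j]$, the equation gives $|\chi(t)|\le d\,b_{j-1}(t_j-t)$. Hence

$$
b_j=d\int_{t_j-1}^{t_j}|\chi|\le\tfrac12d^2b_{j-1},\qquad
d\int_0^\infty|\chi|=\int_0^\infty|\dot\chi|\le1+2\sum_{j\ge1}b_j\le\frac{2+d^2}{2-d^2}.
$$

The impulse response of $K$ is $k_p\chi(t-1)$. Since $|e_R|\le1$ and $k_p<\min(d,0.55)$,

$$
\limsup_{t\to\infty}|\omega|\le\min\Big(1,\frac{0.55}d\Big)\frac{2+d^2}{2-d^2}<1.54 .
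$$

To check the last inequality, note that the bound is below $1.36$ for $d\le0.55$. On $[0.55,0.95]$ it is the convex function $0.55\,[1/d+2d/(2-d^2)]$, whose value at $0.95$ is below $1.532$.

Write $k_p=\lambda k_0$ with $0<\lambda<1$. Apply Lemma 2 with $c=\lambda\gamma$, and take

$$
Q=\dot e_R^\top(\dot e_R-\omega)-\tfrac34|w|^2-\mu\,e_R^\top\omega,\qquad V=\tfrac34U+\mu\Psi .
$$

Then $Q\le-\dot V$ for large $t$. With $K_0=k_0/G(i\nu)$, the symbol is

$$
\Pi_\lambda=\nu^2+\lambda\operatorname{Re}[(\mu-i\nu)K_0]-\tfrac34\big|\lambda\big(\gamma-(1+i\nu/2)K_0\big)-i\nu\big|^2 .
$$

This is concave in $\lambda$. Moreover $\Pi_0=\nu^2/4$, and $\Pi_1=X/|G|^2\ge0$ by Lemma 3. Thus $\Pi_\lambda\ge(1-\lambda)\nu^2/4$, and Lemma 1 applies.

*Proof of 2).* For $0<\nu<\pi/2$,

$$
L(i\nu)=\frac{k_p}{h(\nu)}\big(-1+i\,y(\nu)\big),\qquad y(\nu)=\frac{\nu\sin\nu-d}{\nu\cos\nu}. \tag{8}
$$

By Theorem 2, a coning solution exists whenever $k_p=h(\nu)$ with $\nu\in(\nu_0,\pi/2)$. We have $h(\nu_0)=k_0$ and $h'(\nu_0)=2(\kappa-\gamma)\sin\nu_0<0$, and $h\to\infty$ as $\nu\to\pi/2$. The claim follows.

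*Proof of 3).* At $d=d_*$ we have $h'(\nu_*)=0$ and $h''(\nu_*)\approx4.77>0$. Take $d$ slightly above $d_*$, and $k_p$ slightly below $k_0$. Then $h(\nu)=k_p$ has a solution $\nu>\nu_0$ close to $\nu_*$, with $h'(\nu)>0$ and with $y=y(\nu)>0$ small. We show that the corresponding coning solutions attract.

In the frame that rotates with such a solution, the loop is an autonomous retarded equation and the solution is an equilibrium. Linearize (5) in the variables

$$
a_+=\delta\log e_h,\qquad a_-=\delta\log\bar e_h,\qquad a_3=\delta\log e_3,\qquad r=\Theta\,\delta\theta,
$$

where $\delta$ now denotes a variation. We use

$$
\delta\log(\Theta\cos\alpha)=a_3+r,\qquad \delta\log\tan\alpha=\frac{a_++a_-}2-a_3,\qquad \delta\varphi=\frac{a_+-a_-}{2i},
$$

and append the variation of $\sin^2\theta=|e_h|^2+e_3^2$. Since $K$ is stable, the characteristic roots in $\operatorname{Re}s\ge0$ are the zeros of

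$$
\mathcal D(s)=\det\begin{bmatrix}
\Delta_+&0&y(\nu+is)&s+\nu y\\
0&\Delta_-&y(\nu-is)&s+\nu y\\
-m(\nu-\frac{is}2)&-m(\nu+\frac{is}2)&\Delta(s)&s-\nu m\\
-ym&-ym&-2y^2&1-\Theta^2
\end{bmatrix}.
$$

Here $\Delta_\pm(s)=\Delta(s\pm i\nu)\mp iy(s\pm i\nu)$, and $\Delta_\pm(0)=0$.

In the limit $(d,\nu)=(d_*,\nu_*)$ we have $y=0$ and $\mathcal D=\Delta(s+i\nu)\Delta(s-i\nu)\Delta(s)$. This point lies on the boundary of the linear stability region, so $\Delta$ has no zeros in the open right half-plane. Its imaginary zeros satisfy $|s|^2=|ds+k_0|$, so they are $\pm i\nu_*$. By (8), $\Delta'(\pm i\nu_*)=\pm i\sigma$ with $\sigma=\nu_*y'(\nu_*)>0$.

For large $s$ in the closed right half-plane and small $y$, the ratio $\mathcal D/s^3$ is uniformly close to $1$. By Rouché's theorem, only six zeros need to be followed: two near $0$, and one near each of $\pm i\nu$ and $\pm2i\nu$. Rotational symmetry fixes three of them at $0$ and $\pm i\nu$.

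*The second zero near $0$.* Subtract the second row of the matrix from the first, and the second column from the first. The first row and column are then $O(s)$, with corner entry $\Delta_++\Delta_-$. By (8), this entry has derivative $2\nu h'/h$ at $s=0$. The complementary minor at $s=0$ equals $\nu^2ym(1+\Theta^2)$. Hence

$$
\mathcal D'(0)=2\nu^3ym(1+\Theta^2)\,h'(\nu)/h(\nu)>0 .
$$

The function $\mathcal D$ is real on the real axis, and $\mathcal D''$ is close to $2\sigma^2K(0)>0$ near $0$. The second zero is therefore real and negative.

*The zeros near $\pm2i\nu$.* Write $s=-2i\nu+\epsilon$. This zero is simple and has $\epsilon=0$ when $y=0$, so $\epsilon=O(y)$. With $a_+=1$, the last three rows give $a_-,a_3=O(y)$ and $r=ym+O(y^2)$. Since $\Delta_+(-2i\nu)=-2\nu y$, the first row gives

$$
\Delta'(-i\nu)\,\epsilon=2\nu y(1+im)+O(y^2).
$$

Thus $\operatorname{Re}\epsilon/y$ tends to $-2\nu_*m/\sigma<0$ in the limit. The zero near $2i\nu$ is the complex conjugate.

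The rotated copies of the coning solution form a compact invariant manifold of dimension three. Its tangent space accounts for the simple roots $0$ and $\pm i\nu$, and all other roots have negative real part. The manifold is therefore normally attracting, and it attracts an open neighborhood. ∎

**Remark 4.** For $d>d_*$ and $k_p<k_c$ we have not proved convergence of all solutions. We can show it for every solution that eventually satisfies $\theta\le\pi/2$.

First, $h\ge k_c$ on all of $[0,\pi/2)$. On $[\nu_*,\nu_0]$ this follows from $h\ge\nu^2\cos\nu\ge k_0$. On $[0,\nu_*]$, the function $h$ increases with $d\ge d_*$, and Lemma 3 at $d_*$ gives $h\ge\nu_*^2\cos\nu_*$. Next, $\cos\nu\le0$ on $[\pi/2,3\pi/2]$, and $|G|>1$ beyond that interval. So $1+\operatorname{Re}L=1-k_p\cos\nu/|G|^2$ has a positive lower bound. By (1), Step 1 of Lemma 1 applies to such a solution with $Q=\dot e_R^\top(\dot e_R-\omega)$ and $V=0$.

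## IV. Delay in a Multicopter Loop: An Example

The numbers in this section are evaluations of the formulas above, in physical units. Take the proportional rate gain $4.2\ \mathrm{s^{-1}}$ used for the hexacopter in [1], and a delay of $\tau=50$ ms.

If only the attitude measurement is delayed, then $T=4.2e^{-\tau s}/(s+4.2)$. Theorem 1 gives AGAS for every $K_R\succ0$ with $\lambda_{\max}(K_R)<k_0\approx20.7\ \mathrm{s^{-1}}$. The attitude gain may thus be almost five times the bandwidth of the rate loop. Global stability of this loop does not require time-scale separation.

If both signals are delayed, Theorem 3 applies, and the threshold is $k_d\approx18.96\ \mathrm{s^{-1}}$.

| $k_d$ ($\mathrm{s^{-1}}$) | $k_d\tau$ | Linear limit on $k_p$ ($\mathrm{s^{-2}}$) | Behavior on SO(3) |
|---|---|---|---|
| 4.2 | 0.21 | 77.8 | convergent and AGAS below the limit |
| 18.9 | 0.945 | 220 | convergent and AGAS below the limit |
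| 24 | 1.2 | 194 | coning from $k_p\approx183$ |
| 30 | 1.5 | 60.9 | coning from $k_p\approx46.2$ |

In the third row, the first coning solution has a constant attitude error of about $43^\circ$ and a frequency of about $26.5$ rad/s.

## V. Conclusion

Under exact inversion, the linear gain and delay margins of the geometric NDI attitude loop are global margins for the class of lags and delays in Theorem 1. For any loop of the forms considered with a scalar gain, convergence of all solutions requires the Nyquist plot to avoid the half-line above $-1$. For the delayed proportional cascade, the whole linearly stable range of attitude gains is globally convergent exactly when $k_d\tau\le0.9481\ldots$. Beyond this constant, $k_c$ is an upper bound on the range of globally convergent gains. Whether it is the exact bound remains open.

## References

[1] H. Z. I. Khan, F. Aslam, M. F. Haydar, and J. Riaz, "Rigid-body attitude control on SO(3) using nonlinear dynamic inversion," arXiv:2409.03028, 2024.

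[2] N. A. Chaturvedi, A. K. Sanyal, and N. H. McClamroch, "Rigid-body attitude control," *IEEE Control Syst. Mag.*, vol. 31, no. 3, 2011.

[3] D. E. Zlotnik and J. R. Forbes, "Higher-order nonlinear complementary filtering on Lie groups," arXiv:1804.02414, 2018.

[4] A. A. Chunodkar and M. R. Akella, "Attitude stabilization with unknown bounded delay in feedback control implementation," *J. Guid. Control Dyn.*, vol. 34, 2011.

[5] F. Mazenc and M. R. Akella, "Quaternion-based stabilization of attitude dynamics subject to pointwise delay in the input," in *Proc. Amer. Control Conf.*, 2014.

[6] E. Samiei, A. K. Sanyal, and E. A. Butcher, "Stabilization of rigid body attitude motion with time-delayed feedback," *Aerosp. Sci. Technol.*, 2017.

[7] J. Cavalcanti, L. F. C. Figueredo, and J. Y. Ishihara, "Robust controller design for attitude dynamics subjected to time-delayed state measurements," *IEEE Trans. Autom. Control*, vol. 63, no. 7, pp. 2191–2198, 2018.

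[8] F. Geyer, F. Tuttas, W. Fichter, and T. Cunis, "Sum-of-squares stability verification on manifolds with applications in spacecraft attitude control," arXiv:2604.13727, 2026.

[9] G. A. Leonov, D. V. Ponomarenko, and V. B. Smirnova, *Frequency-Domain Methods for Nonlinear Analysis*. World Scientific, 1996.

[10] V. B. Smirnova and A. V. Proskurnikov, "Volterra equations with periodic nonlinearities: multistability, oscillations and cycle slipping," *Int. J. Bifurcation Chaos*, vol. 29, no. 5, 1950068, 2019.

[11] V. B. Smirnova, A. V. Proskurnikov, and I. Zgoda, "The sunflower equation: novel stability criteria," *IFAC-PapersOnLine*, vol. 54, no. 17, pp. 135–140, 2021.

[12] A. Megretski and A. Rantzer, "System analysis via integral quadratic constraints," *IEEE Trans. Autom. Control*, vol. 42, no. 6, 1997.

[13] L. E. Goodman and A. R. Robinson, "Effect of finite rotations on gyroscopic sensing devices," *J. Appl. Mech.*, vol. 25, 1958.

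[14] J. K. Hale and S. M. Verduyn Lunel, *Introduction to Functional Differential Equations*. Springer, 1993.

[15] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[16] R. Bellman and K. L. Cooke, *Differential-Difference Equations*. Academic Press, 1963.

[17] A. D. Myshkis, *Linear Differential Equations with Retarded Argument*, 2nd ed. Nauka, 1972 (in Russian).
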